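# The Coordination Cost of Two-Stage Preferential G-Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage design for preference learning fixes a response sampler at each prompt and then divides the comparison budget among prompts. When the samplers are locally G-optimal, the worst-case design value is known to be quadratic in the feature dimension $d$. We show that no other local rule does better: the minimax value over all such rules, randomized or not, is exactly $d^2$. We then let a coordinator who sees every prompt broadcast $b$ bits before the samplers are fixed. The minimax value remains $\Theta(d^2)$ if and only if $b=O(d\log d)$, and it reaches $\Theta(d)$ if and only if $b=\Omega(d^2)$. Between these thresholds it equals $d^3/b$ up to one logarithmic factor, which corresponds to an open problem on the rank of perturbed identity matrices. With unlimited coordination, the value is exactly $d$ on every instance. The lower bounds carry over to Bradley–Terry score estimation at small target error, even when prompts are chosen adaptively.

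## 1 Introduction

Under a linear reward model, the number of comparisons needed to predict all score differences depends on the worst-covered feature direction. G-optimal design chooses comparisons to control that direction. Kim et al. (2026) proposed a two-stage version, which solves a G-optimal problem at each prompt and then optimizes the prompt weights. They bounded its value by $d^2$.

Anonymous (2026) proved that this bound is tight, using a signed-axis family on which joint allocation has value $d$. That lower bound concerns one first-stage rule. On the same family, the equally local rule "sample the two longest features" attains the value $d$. The quadratic loss could therefore have been a defect of local G-optimality, removable by a better rule or by a little information about other prompts.

We show that neither remedy works. Every local rule has worst-case value at least $d^2$, and the quadratic order survives $O(d\log d)$ bits of arbitrary advice about the whole instance. Our main construction arranges prompts in a staircase. The response that a prompt ought to sample is revealed only by later prompts, so one broadcast must pay separately for each of $\Omega(d)$ hidden choices.

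We make four contributions.

1. **Exact bound for every local rule.** The minimax two-stage value is $d^2$, including the constant (Theorem 2).
2. **Coordination trade-off.** We determine the value with $b$ broadcast bits up to a logarithm, and both of its thresholds up to constants (Corollary 6). With a separate $b$-bit message for each prompt, the value is $d^2/\sqrt b$ up to the square root of a logarithm (Theorem 7).
3. **Joint-design benchmark.** Joint allocation has value exactly $d$ on all instances (Proposition 8).
4. **Statistical consequence.** The design value lower-bounds Bradley–Terry comparison complexity under adaptive prompt selection (Theorem 9).

Section 2 discusses earlier work. Section 3 defines the model and treats local rules, Section 4 adds coordination, and Section 5 turns to estimation. The appendices contain full proofs.

## 2 Related Work

**Optimal experimental design.** The benchmark $d$ originates with Kiefer & Wolfowitz (1960). Scheid et al. (2024) and Mukherjee et al. (2024) apply optimal design to preference data. For uncentered features and a fixed context distribution, Ruan et al. (2021) showed that context-wise G-optimal sampling has quadratic worst-case value, and that samplers adapted to the distribution are nearly linear. See also Zanette et al. (2021).

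**Coordination and local summaries.** Our broadcast model is the coordination complexity of Cummings et al. (2016). Indyk et al. (2020) prove lower bounds for composable core-sets by hiding a useful vector among nearly orthogonal decoys, an idea we reuse. Their bound concerns determinants of small retained subsets and allows no advice. Our geometric scaling resembles the augmented-indexing argument of Do Ba et al. (2010).

**Short lists and nearly orthogonal vectors.** Barvinok (2014) approximates symmetric convex bodies by polytopes with few vertices. Our Lemma 10 is a variant expressed through matrix rank. Eisenbrand et al. (2026, Remark 5.5) show that Barvinok's order is tight for polynomially many vertices. We also use the rank bound of Alon (2009), the vectors of DeVore (2007), and a determinant-exchange argument of the kind analyzed by Madan et al. (2019).

**Two-stage preferential design.** The closest result is that of Anonymous (2026). Their family $\phi_\rho$ gives prompt $i$ the features $\pm e_i$ and $\pm\rho e_j$ for $j\ne i$. With locally G-optimal samplers, its value is $d^2/[1+(d-1)\rho^2]$.

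**The remaining question.** These results do not identify the best local rule, or the amount of shared information needed to improve on it. We address both points.

## 3 Two-stage allocation with arbitrary local rules

### 3.1 Setup and the minimax objective

Throughout, $d\ge2$, $\log$ has base two, and $c,C>0$ denote absolute constants. An *instance* is a map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ on finite prompt and response sets. We require $\|\phi\|_2\le1$, and that the features at each prompt affinely span $\mathbb R^d$. This is the class used by Anonymous (2026).

Given samplers $\pi_x\in\Delta(\mathcal A)$ and a marginal $\mu\in\Delta(\mathcal X)$, define

$$
y_{x,a}=\phi(x,a)-\mathbb E_{\pi_x}\phi(x,\cdot),\qquad
\Sigma_x=\mathbb E_{a\sim\pi_x}y_{x,a}y_{x,a}^\top,\qquad
V_\mu=\sum_x\mu(x)\Sigma_x,
$$

$$
F_\mu=\max_{x,a}y_{x,a}^\top V_\mu^{-1}y_{x,a},\qquad Q(\phi,\pi)=\inf_\mu F_\mu .
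$$

We set $F_\mu=\infty$ if $V_\mu$ is singular. The *leverages* $y^\top V_\mu^{-1}y$ average to $d$ under the design, so $Q\ge d$. Kim et al. (2026, Lemma 4.1 and Proposition 4.2) show that the locally G-optimal samplers $\pi_{\rm cg}$ satisfy

$$
\max_a y_{x,a}^\top\Sigma_x^{-1}y_{x,a}=d\ \text{ for all }x,\qquad Q(\phi,\pi_{\rm cg})\le d^2. \tag{1}
$$

A **$b$-bit protocol** uses a public random seed $\omega$, independent of the instance.

1. A coordinator sees $\phi$ and $\omega$ and broadcasts $M\in\{0,1\}^b$.
2. Each prompt $x$ chooses $\pi_x$ as a function of $x$, its own features $\phi(x,\cdot)$, the problem sizes, $M$, and $\omega$.
3. The marginal $\mu$ is optimized with full knowledge of $\phi$ and $\pi$.

There is no restriction on computation. The minimax value is

$$
\mathsf Q_d(b)=\inf_{b\text{-bit protocols}}\ \sup_\phi\ \mathbb E_\omega Q(\phi,\pi).
$$

A *local rule* is a protocol with $b=0$. The model also covers any public conversation of $b$ bits among the prompts, since the coordinator can broadcast its transcript.

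All our design lower bounds use the following test.

**Lemma 1.** *If $F_\mu<\infty$ and some prompt has both features $f$ and $-f$, then every $u\in\mathbb R^d$ satisfies*

$$
\frac{(u^\top f)^2}{F_\mu}\le\sum_x\mu(x)\,\mathbb E_{a\sim\pi_x}\big(u^\top\phi(x,a)\big)^2 .
$$

*Proof.* One of the two corresponding centered features $y$ has $|u^\top y|\ge|u^\top f|$. Cauchy–Schwarz gives $(u^\top y)^2\le F_\mu u^\top V_\mu u$. Each variance in $u^\top V_\mu u$ is at most the corresponding second moment. ∎

### 3.2 A hidden-axis family

Fix $\rho\in(0,1)$ and an integer $L\ge2$. For $t\in\{0,\dots,L-1\}^d$ and a permutation $\tau$ of $[d]$, define

$$
\phi(i,(j,s))=s\,\rho^{\,t_j+\mathbf 1[j\ne\tau(i)]}e_j,\qquad i,j\in[d],\ s=\pm1. \tag{2}
$$

This is $\phi_\rho$ with permuted prompts and rescaled coordinates. Prompt $i$ is still the best source of information about axis $\tau(i)$. When $t$ is random, however, the lengths seen at that prompt say little about which axis this is.

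### 3.3 Exact minimax value

**Theorem 2.** *For every local rule, some instance of the form (2) satisfies*

$$
\mathbb E_\omega Q(\phi,\pi)\ge\frac{(1-1/L)^2\,d^2}{(1+\rho\sqrt d)^2}.
$$

*Consequently,*

$$
\boxed{\mathsf Q_d(0)=d^2.}
$$

*Proof sketch.* For random $(t,\tau)$, a prompt cannot guess its useful axis better than chance unless $t_{\tau(i)}=0$. Lemma 1 converts the small mass on that axis into a demand for prompt weight. Summing the demands gives the bound. Let $L\to\infty$ and $\rho\to0$, and compare with (1). See Appendix A.

Local G-optimality is therefore exactly minimax among local rules. Mild scales already give the quadratic order: $L=2$ and $\rho=d^{-1/2}$ yield $d^2/16$, with all feature norms in $[1/d,1]$.

## 4 The geometry of coordination

### 4.1 Advice and coherence

Define the *coherence*

$$
\alpha_r(N)=\min\Big\{\max_{k\ne l}|H_{kl}|:\ H\in\mathbb R^{N\times N},\ \operatorname{rank}H\le r,\ H_{kk}=1\text{ for all }k\Big\}.
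$$

The minimum is attained and is at most one. This quantity controls the minimax value from both sides.

**Theorem 3.** *For every $b\ge0$ and every integer $N\ge8d^2\,2^{6b/d}$,*

$$
\boxed{\mathsf Q_d(b)\ge\frac{d}{36\,\alpha_{\lceil d/2\rceil}(N)^2}.}
$$

*The hard instances have $\lfloor d/2\rfloor$ prompts and $2N+2d$ responses. The bound holds even if each prompt also sees the features of all earlier prompts.*

*Proof sketch.* Prompt $j$ holds $N$ nearly orthogonal signed pairs, of which one, indexed by $k_j$, is useful. Its features depend only on $k_1,\dots,k_{j-1}$. We construct a direction that vanishes on the main responses of later prompts and is geometrically damped on earlier ones. Covering it well requires finding $k_j$. A union bound over messages shows that most of the $k_j$ stay hidden. See Appendix B.

**Theorem 4.** *If $N\ge2d$ is an integer and $b\ge10d\log N$, then*

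$$
\boxed{\mathsf Q_d(b)\le\frac{64\,d}{\alpha_d(N)^2}.}
$$

*Proof sketch.* Each prompt builds a list of $N^4$ response pairs that preserves its width in every direction up to a factor $2/\alpha_d(N)$. The coordinator selects $2d$ entries that cover all the lists. Random tags identify the selected prompts, so the message length does not depend on $|\mathcal X|$, $|\mathcal A|$, or the feature scales. See Appendix C.

### 4.2 Consequences for the minimax value

The next estimates are known. Appendix D recalls their short proofs to fix the constants.

**Lemma 5.** *Let $N\ge2r$.*

*(a) We have $\alpha_r(N)^2\ge1/(2r)$. If $1\le k\le r$ and $N\ge2\binom{r+k-1}{k}$, then $\alpha_r(N)^2\ge k/(4er)$.*

*(b) We have $\alpha_r(N)^2\le4\ln N/r$.*

*(c) If $r\ge2$, then $\alpha_r(N)\le8\log N/(\sqrt r\log r)$.*

**Corollary 6.** *For $1\le b\le d^2$,*

$$
\boxed{\frac{c\,d^2}{\min\big\{1+\frac bd,\ \big(1+\frac{b}{d\log d}\big)^2\big\}}\le\mathsf Q_d(b)\le\min\Big\{d^2,\ \frac{Cd^3}{b}\log\frac{2d^2}{b}\Big\}.} \tag{3}
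$$

*For any sequence $b=b(d)$, it follows that*

$$
\mathsf Q_d(b)=\Theta(d^2)\iff b=O(d\log d),\qquad
\mathsf Q_d(b)=\Theta(d)\iff b=\Omega(d^2).
$$

*Proof sketch.* Insert Lemma 5 into Theorems 3 and 4. See Appendix D.

We do not close the logarithmic gap between the two thresholds. It is the gap between Alon's rank bound and the best known constructions, which to our knowledge remains open. Theorems 3 and 4 transfer improvements between the two problems in both directions, up to constant factors in the dimension and in $\log N$.

The instances of Theorem 3 use exponentially different feature scales. The need for $\Omega(d^2)$ bits depends neither on those scales nor on the message being shared. Let $\mathsf Q^{\rm sep}_d(b)$ be the minimax value when each prompt receives its own $b$-bit message.

**Theorem 7.** *For $1\le b\le d^2$,*

$$
\frac{c\,d^2}{\sqrt b}\le\mathsf Q_d^{\rm sep}(b)\le\frac{Cd^2}{\sqrt b}\sqrt{\log\frac{2d^2}b}.
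$$

*The lower bound holds on instances where the convex hull of each prompt's features contains a ball of radius $cd^{-7}$.*

*Proof sketch.* For the lower bound, each of about $d/\sqrt b$ prompts hides a useful subspace of dimension about $\sqrt b$. Its message cannot locate all of that subspace. For the upper bound, each prompt receives at most $k$ list entries, and the $O(d/k)$ prompts that need more fall back on $\pi_{\rm cg}$. See Appendix E.

### 4.3 Joint allocation on every instance

Anonymous (2026) computed the joint value of $\phi_\rho$. The same value holds in general, although the centering changes with the samplers.

**Proposition 8.** *Every instance satisfies $\min_\pi Q(\phi,\pi)=d$.*

*Proof sketch.* Following Kiefer and Wolfowitz, maximize $\log\det V_\mu$ over $(\mu,\pi)$. Each sampler can then be taken to maximize its total variance in the metric $V_\mu^{-1}$. First-order optimality places every response within squared distance $d$ of the sampler's mean. See Appendix F.

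## 5 Comparison complexity with adaptive prompts

Fix samplers $\pi$. In each of $n$ rounds, the learner selects a prompt $X$ using all earlier observations. Responses $A,B$ are drawn independently from $\pi_X$. The label is Bernoulli with mean $\sigma(\theta^\top[\phi(X,A)-\phi(X,B)])$, where $\sigma$ is the logistic function.

Let $D_x=\{\phi(x,a)-\phi(x,a'):a,a'\in\mathcal A\}$ and $D=\bigcup_xD_x$. Define

$$
\mathcal R(\hat\theta,\theta)=\max_{z\in D}\mathbb E_\theta\big(z^\top(\hat\theta-\theta)\big)^2,\qquad
\gamma=\min_{\|u\|_2=1}\max_{z\in D}|u^\top z|>0.
$$

**Theorem 9.** *For every $R>0$, every adaptive prompt rule, and every estimator,*

$$
\boxed{\sup_{\|\theta\|_2\le R}\mathcal R(\hat\theta,\theta)\ge\frac3{64}\min\Big\{\frac{Q(\phi,\pi)}n,\ 2R^2\gamma^2\Big\}.}
$$

*Proof sketch.* Apply the two-point test of Anonymous (2026, Proposition 21) to the expected prompt frequencies under $\theta=0$. See Appendix G.

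Risk at most $\delta<3R^2\gamma^2/32$ therefore requires $n\ge3Q(\phi,\pi)/(64\delta)$. Each design lower bound above thus gives a comparison lower bound. For randomized protocols, it bounds the required sample size averaged over the seed.

Consider (2) with $L=2$ and $\rho=d^{-1/2}$, where $\gamma\ge2/d$. For $\delta<3R^2/(8d^2)$, every local rule needs at least $3d^2/(1024\delta)$ comparisons on some such instance.

Joint allocation needs only $O_R(d/\delta)$ comparisons on these instances. On $\phi_\rho$, Anonymous (2026, Theorem 12) attains centered-score mean-squared error at most $d/(4\sigma'(2R)^2n)$ over $\|\theta\|_2\le R$. The substitution $\theta'_j=\rho^{t_j}\theta_j$ reduces (2) to that case without increasing the norm. Passing to score differences costs a factor of at most four.

## 6 Conclusion

The quadratic cost of two-stage design comes from missing information about other prompts. No local rule improves on $d^2$, and $O(d\log d)$ bits of advice leave the order unchanged. Linear value is attainable with $\Theta(d^2)$ bits and with no fewer. The remaining logarithm between these thresholds reduces to the rank problem for perturbed identity matrices. Our protocols are information-theoretic, and we have not studied their running time.

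## References

N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

Anonymous. A quadratic lower bound for two-stage preferential G-optimal design. Manuscript under review, 2026.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014. arXiv:1206.3993.

R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu. Coordination complexity: Small information coordinating large populations. *ITCS*, 2016.

R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23:918–925, 2007.

K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183, 2026.

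P. Indyk, S. Mahabadi, S. Oveis Gharan, and A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. *SODA*, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

J. Kim, J. Yun, J. D. Lee, and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.

V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

S. Mukherjee et al. Optimal design for human preference elicitation. *NeurIPS*, 2024.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.

A. Scheid et al. Optimal design for reward modeling in RLHF. arXiv:2410.17055, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

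A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

## A The exact bound for local rules

In each design lower bound, we draw the instance from a finitely supported distribution and bound $\mathbb EQ$ for every fixed seed. Averaging over the seed then shows that some instance satisfies the same bound for $\mathbb E_\omega Q$. We may assume that $Q$ is finite on the support.

*Proof of Theorem 2.* Draw $t$ and $\tau$ independently and uniformly. Let $p_{ij}$ be the mass that $\pi_i$ gives to the two responses on axis $j$. Put

$$
G=\{i:t_{\tau(i)}\ge1\},\qquad P=\sum_{i\in G}p_{i,\tau(i)}.
$$

Then $\mathbb E|G|=d(1-1/L)$.

Fix $i$ and write $j=\tau(i)$. The features at prompt $i$ are determined by the exponent vector $v=t+\mathbf 1-e_j$, so $p_{ij}=p_{ij}(v)$. Each pair $(t,j)$ has probability $1/(dL^d)$. The map $(t,j)\mapsto(v,j)$ is injective, and $t_j\ge1$ implies $v\in[L]^d$. Hence

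$$
\mathbb E\big[p_{i,\tau(i)}\mathbf 1[i\in G]\big]\le\frac1{dL^d}\sum_{v\in[L]^d}\sum_{j=1}^dp_{ij}(v)=\frac1d .
$$

Summing over $i$ gives $\mathbb EP\le1$.

Now fix the instance and any $\mu$ with $F_\mu<\infty$. Let $w_i=\sum_{i'\ne i}\mu(i')p_{i',\tau(i)}$, so that $\sum_iw_i\le1$. Lemma 1 with $u=\rho^{-t_{\tau(i)}}e_{\tau(i)}$ gives

$$
1/F_\mu\le\mu(i)p_{i,\tau(i)}+\rho^2w_i .
$$

Take square roots, sum over $G$, and apply Cauchy–Schwarz:

$$
\frac{|G|}{\sqrt{F_\mu}}\le\sum_{i\in G}\sqrt{\mu(i)p_{i,\tau(i)}}+\rho\sum_{i\in G}\sqrt{w_i}\le\sqrt P+\rho\sqrt d .
$$

Thus $|G|\le\sqrt Q\,(\sqrt P+\rho\sqrt d)$. Taking expectations and using the Cauchy–Schwarz and Minkowski inequalities,

$$
d(1-1/L)\le\sqrt{\mathbb EQ}\,(1+\rho\sqrt d).
$$

This is the first claim. Letting $L\to\infty$ and $\rho\to0$ gives $\mathsf Q_d(0)\ge d^2$, and (1) gives the reverse inequality. ∎

## B The staircase lower bound

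*Proof of Theorem 3.* Put $r=\lceil d/2\rceil$, $m=\lfloor d/2\rfloor\ge d/3$, and $\alpha=\alpha_r(N)$. Factor an optimal matrix as $H_{kl}=w_k^\top v_l$ with $w_k,v_l\in\mathbb R^r$.

**Construction.** Draw $k_1,\dots,k_m$ independently and uniformly from $[N]$. In $\mathbb R^r\oplus\mathbb R^m$, give prompt $i\in[m]$ the *main* responses

$$
\phi(i,(l,s))=s\kappa2^i\big(v_l;\ H_{k_1l},\dots,H_{k_{i-1}l},0,\dots,0\big),\qquad l\in[N],\ s=\pm1 .
$$

Here $\kappa>0$ is a fixed number that makes all norms at most one for every outcome. Define test directions

$$
u_j=(\kappa2^j)^{-1}(w_{k_j};\,-e_j),\qquad j\in[m].
$$

Give each prompt also the *auxiliary* responses $\pm\eta e_1,\dots,\pm\eta e_d$. The fixed number $\eta\in(0,1]$ is chosen so that $\eta^2\|u_j\|_2^2\le\alpha^2/(3m)$ for every $j$ and every outcome. Each prompt now affinely spans $\mathbb R^d$.

The features of prompts $1,\dots,j$ depend only on $k_1,\dots,k_{j-1}$. For $i>j$, the two blocks of $u_j$ cancel on the main responses of prompt $i$. Therefore

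$$
u_j^\top\phi(i,(l,s))=s\,2^{i-j}H_{k_jl}\,\mathbf 1[i\le j]. \tag{4}
$$

**Most indices stay hidden.** Fix the seed and a string $M\in\{0,1\}^b$. Run the local decoders on $M$, whether or not the coordinator would send it. Let $q_i(l)$ be the mass that prompt $i$ gives to the pair $(l,\pm1)$. Call $j$ *found* if $q_i(k_j)>\alpha^2$ for some $i\le j$.

The set $\{l:q_i(l)>\alpha^2\text{ for some }i\le j\}$ is determined by $k_1,\dots,k_{j-1}$, even if prompts see their predecessors. By Lemma 5(a), its size is at most $m/\alpha^2\le2rm\le d^2/2$. Given $k_1,\dots,k_{j-1}$, index $j$ is therefore found with probability at most $d^2/(2N)$.

Whether $j$ is found depends only on $k_1,\dots,k_j$. Successive conditioning and a union bound over subsets of $[m]$ give

$$
\Pr(\text{at least }m/2\text{ indices are found})\le2^m\Big(\frac{d^2}{2N}\Big)^{m/2}\le2^{-m-3bm/d}\le2^{-1-b}.
$$

Take a further union bound over the $2^b$ strings. With probability at least $1/2$, the message actually sent leaves a set $J$ of at least $m/2$ indices unfound.

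**Hidden indices exhaust the budget.** On this event, fix any $\mu$ with $F_\mu<\infty$, and let $j\in J$. By (4), the pair $(k_j,\pm1)$ at prompt $j$ has projections $\pm1$ on $u_j$. Lemma 1 gives

$$
\frac1{F_\mu}\le\sum_{i\le j}\mu(i)4^{i-j}\big(q_i(k_j)+\alpha^2\big)+\frac{\alpha^2}{3m}
\le2\alpha^2\sum_{i\le j}\mu(i)4^{i-j}+\frac{\alpha^2}{3m}.
$$

Sum over $J$ and use $\sum_{j\ge i}4^{i-j}\le4/3$:

$$
\frac{m}{2F_\mu}\le\frac83\alpha^2+\frac13\alpha^2=3\alpha^2 .
$$

Thus $Q\ge m/(6\alpha^2)$ with probability at least $1/2$, and $\mathbb EQ\ge d/(36\alpha^2)$. ∎

## C The broadcast protocol

### C.1 Local lists

**Lemma 10.** *Let $N\ge2d$ and $\alpha=\alpha_d(N)$. Every finite symmetric spanning set $Z\subset\mathbb R^d$ has a subset $S$ of size at most $N^4$ such that*

$$
\max_{z\in Z}|u^\top z|\le\frac2\alpha\max_{z\in S}|u^\top z|\qquad\text{for all }u .
$$

*Proof.* The function $\|u\|=\max_{z\in Z}|u^\top z|$ is a norm. Its unit sphere has an $(\alpha/2)$-net $U$ in this norm with $|U|\le(1+4/\alpha)^d$, by the usual volume argument. Lemma 5(a) gives $\alpha\ge N^{-1/2}$, so $\ln|U|\le N^2/2$. For $u\in U$, choose $z(u)\in Z$ with $u^\top z(u)=1$. Say that $z$ *covers* $u$ if $|u^\top z|\ge\alpha$.

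Let $U'\subseteq U$ be nonempty, and draw $u_1,\dots,u_N$ independently and uniformly from $U'$. The matrix $(u_k^\top z(u_l))_{k,l}$ has unit diagonal and rank at most $d$. Some off-diagonal entry therefore has magnitude at least $\alpha$. By symmetry, $z(u_2)$ covers $u_1$ with probability at least $N^{-2}$. Hence some $z\in Z$ covers at least an $N^{-2}$ fraction of $U'$.

Greedy selection thus covers $U$ with at most $N^2\ln|U|+1\le N^4$ vectors. Let $S$ be this set. For $\|u\|=1$, passing to the nearest net point gives $\max_{z\in S}|u^\top z|\ge\alpha-\alpha/2$. ∎

### C.2 Selecting list entries

**Lemma 11.** *Let $(S_x)_{x\in\mathcal X}$ be finite subsets of $\mathbb R^d$, and let $k\ge1$ be an integer. One can select at most $2d$ entries $(x_l,z_l)$ with $z_l\in S_{x_l}$, allowing repetitions and using at most $k$ entries per prompt, with the following property. If $x$ has fewer than $k$ selected entries, then*

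$$
zz^\top\preceq A:=\sum_lz_lz_l^\top\qquad\text{for all }z\in S_x .
$$

*Proof.* For $\lambda>0$, choose an admissible selection maximizing $\det A_\lambda$, where $A_\lambda=A+\lambda I$. Suppose $x$ has fewer than $k$ entries and $0\ne z\in S_x$. The selection has exactly $2d$ entries, since otherwise adding $z$ would increase the determinant.

Put $B=A_\lambda+zz^\top$ and $g=z^\top A_\lambda^{-1}z$. Deleting any one of the $2d+1$ vectors $v$ gives an admissible selection. Since $\sum_vv^\top B^{-1}v\le d$,

$$
(2d+1)\det A_\lambda\ge\sum_v\det(B-vv^\top)\ge(d+1)\det B=(d+1)(1+g)\det A_\lambda .
$$

Hence $g\le1$, which means $zz^\top\preceq A+\lambda I$. There are finitely many selections, so one of them is optimal along a sequence $\lambda\downarrow0$. It has the required property. ∎

### C.3 The protocol

*Proof of Theorem 4.* Put $\alpha=\alpha_d(N)$. Each prompt applies Lemma 10 to its difference set $D_x$, using a fixed deterministic choice. It indexes the resulting list $S_x$ by $[N^4]$, with repetitions if necessary, and fixes a response pair realizing each entry. The coordinator can reproduce all these lists.

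The coordinator applies Lemma 11 with $k=2d+1$, without using the seed, and repeats entries until there are exactly $2d$. Then $zz^\top\preceq A$ for all entries of all lists. Under any sampler, $y_{x,a}$ is a convex combination of elements of $D_x$. Therefore

$$
(u^\top y_{x,a})^2\le\max_{z\in D_x}(u^\top z)^2\le\frac4{\alpha^2}u^\top Au\qquad\text{for all }u. \tag{5}
$$

In particular, $A\succ0$.

The seed assigns independent uniform tags $h(x)\in[2d]$ to the prompts. For each $l$, the coordinator sends $h(x_l)$ and the index of $z_l$. There are $(2dN^4)^{2d}\le N^{10d}\le2^b$ possible messages.

Prompt $x$ forms $I_x=\{l:h(x_l)=h(x)\}$. If this set is nonempty, the sampler picks $l\in I_x$ uniformly, looks up the transmitted index in its own list, and returns a uniform member of that pair. Otherwise the sampler is arbitrary.

A uniform pair with difference $z$ has covariance $zz^\top/4$. For a selected prompt, the law of total covariance therefore gives

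$$
\Sigma_x\succeq\frac1{4|I_x|}\sum_{l:\,x_l=x}z_lz_l^\top .
$$

Let $T=\sum_x|I_x|$, summed over the distinct selected prompts, and give each of them weight $\mu(x)=|I_x|/T$. Then $V_\mu\succeq A/(4T)$, and (5) yields $Q\le16T/\alpha^2$.

The entries belonging to their own prompts contribute $2d$ to $T$. Each of the at most $2d$ selected prompts receives at most one further entry in expectation. Hence $\mathbb ET\le4d$ and $\mathbb EQ\le64d/\alpha^2$. ∎

## D Coherence estimates and the two thresholds

*Proof of Lemma 5.* Write $\alpha=\alpha_r(N)$.

(a) We follow Alon (2009). The entrywise $k$th power $P$ of an optimal matrix has rank at most $K=\binom{r+k-1}k$. Since the trace is at most the nuclear norm,

$$
N^2=(\operatorname{tr}P)^2\le K\|P\|_F^2\le K(N+N^2\alpha^{2k}).
$$

If $N\ge2K$, then $\alpha^{2k}\ge1/(2K)$. The first claim is the case $k=1$. The second follows from $K\le(2er/k)^k$.

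(b) Take the Gram matrix of $N$ independent uniform vectors in $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given off-diagonal entry exceeds $\sqrt{4\ln N/r}$ in magnitude with probability at most $2/N^2$. There are fewer than $N^2/2$ pairs.

(c) The bound exceeds one when $r<4$. Otherwise, Bertrand's postulate gives a prime $p\in(\sqrt r/2,\sqrt r]$. Put $k=\lceil\log N/\log p\rceil$. We claim that $\alpha\le(k-1)/p$. This is trivial if $k>p$.

If $k\le p$, follow DeVore (2007) and take the normalized indicator vectors of the graphs in $\mathbb F_p^2$ of polynomials of degree below $k$. These are $p^k\ge N$ unit vectors in dimension $p^2\le r$. Distinct graphs share at most $k-1$ points, which proves the claim. Finally, $p^2\ge2p>\sqrt r$ gives $\log p\ge\frac14\log r$, and the stated bound follows. ∎

*Proof of Corollary 6.* For $d=2$, the lower bound follows from $Q\ge d$. For $d\ge3$, take $N=\lceil8d^22^{6b/d}\rceil$, so that $\log N\le6(\log d+b/d)$. Theorem 3 and Lemma 5(b,c) give

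$$
\mathsf Q_d(b)\ge\frac{cd^2}{\log d+b/d},\qquad
\mathsf Q_d(b)\ge\frac{cd^2}{(1+b/(d\log d))^2}.
$$

The bound of order $d^2/(1+b/d)$ follows from the first inequality when $b\ge d\log d$, and from the second otherwise.

For the upper bound, define $N_k=2\binom{d+k-1}k$ for $1\le k\le d$. Then

$$
N_k\ge2d,\qquad\log N_k\le2k\log\frac{2ed}k,\qquad\alpha_d(N_k)^2\ge\frac k{4ed}. \tag{6}
$$

Put $\ell=\log(2d^2/b)\ge1$ and $k=\lfloor c_0b/(d\ell)\rfloor$, with a small absolute constant $c_0$. If $k=0$, the bound $d^2$ from (1) suffices. Otherwise $k\ge c_0b/(2d\ell)$, which implies $\log(2ed/k)\le\ell\log(8e/c_0)$. Hence

$$
10d\log N_k\le20c_0\log(8e/c_0)\,b\le b .
$$

Theorem 4 gives $\mathsf Q_d(b)\le256ed^2/k\le Cd^3\ell/b$.

For the thresholds, note that $\mathsf Q_d(b)$ is nonincreasing in $b$ and lies in $[d,d^2]$. The lower bound in (3) is $\Omega(d^2)$ when $b=O(d\log d)$. The upper bound is $o(d^2)$ along any subsequence with $b/(d\log d)\to\infty$, and it is $O(d)$ when $b=\Omega(d^2)$. Along any subsequence with $b/d^2\to0$, the lower bound divided by $d$ tends to infinity. ∎

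## E Separate messages

### E.1 Lower bound in Theorem 7

Let $s=2\lceil\sqrt{b+3}\,\rceil$, and let $c_0$ be a small absolute constant. If $s>c_0d$, the claim follows from $Q\ge d$. Otherwise, put

$$
r=\lceil d/2\rceil,\qquad m=\Big\lfloor\frac{d-r}s\Big\rfloor\ge\frac d{6s},\qquad L=16d^2,\qquad\kappa=\frac1{d(L+1)} .
$$

**Construction.** Draw $s\times r$ matrices $P_1,\dots,P_m$ with entries uniform on $[L]$, and $W_1,\dots,W_m$ with entries uniform on $\{\pm1\}$, all independently. Let $U$ be a finite symmetric $1/2$-net of the Euclidean unit sphere in $\mathbb R^r$. Prompt $i\in[m]$ has main responses

$$
\kappa\big(v;\ P_1v,\dots,(P_i+W_i)v,\dots,P_mv\big),\qquad v\in U,
$$

padded with zeros to dimension $d$. It also has auxiliary responses $\pm(\kappa^2/\sqrt d)e_j$ for $j\in[d]$. All norms are at most one. Each convex hull contains a ball of radius $\kappa^2/d\ge d^{-7}/289$.

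For a unit vector $g\in\mathbb R^s$, let $u$ equal $-P_i^\top g/\kappa$ in the first block, $g/\kappa$ in the $i$th block of size $s$, and zero elsewhere. It vanishes on the main responses of all other prompts, and takes the value $g^\top W_iv$ on response $v$ of prompt $i$. Also $\|u\|_2\le\kappa^{-2}$.

Set $B_i=\sum_{v\in U}\pi_i(v)vv^\top$, so that $\operatorname{tr}B_i\le1$. Lemma 1 and the net property give

$$
\frac{\|W_i^\top g\|_2^2}{4F_\mu}\le\mu(i)\,g^\top W_iB_iW_i^\top g+\frac1d . \tag{7}
$$

**Each prompt probably misses a direction.** Prompt $i$ sees $P_i+W_i$ and $(P_j)_{j\ne i}$. With probability at least $1-2sr/L\ge7/8$, all entries of $P_i+W_i$ lie in $\{2,\dots,L-1\}$. Conditional on any such view, $W_i$ is still uniform.

Fix such a view and a message string, which together fix $B_i$. Split $B_i=B'+B''$ spectrally, with the largest $s/2$ eigenvalues in $B'$. Then $\|B''\|\le2/s$.

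Let $w$ be a uniform sign vector, $\xi$ a standard Gaussian vector, and $\lambda=s/8$. Using $\cosh t\le e^{t^2/2}$, and $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$, we obtain

$$
\mathbb Ee^{\lambda w^\top B''w}=\mathbb Ee^{\sqrt{2\lambda}\,w^\top(B'')^{1/2}\xi}\le\mathbb Ee^{\lambda\xi^\top B''\xi}=\det(I-2\lambda B'')^{-1/2}\le e^{2\lambda}.
$$

The $s$ rows of $W_i$ are independent, so

$$
\Pr\big(\operatorname{tr}(W_iB''W_i^\top)>4s\big)\le e^{-s^2/4}\le2^{-b-3}.
$$

By a union bound, with conditional probability at least $7/8$, this trace is at most $4s$ for every message. The kernel of $W_iB'W_i^\top$ has dimension at least $s/2$. It therefore contains a unit vector $g$ with $g^\top W_iB_iW_i^\top g\le8$.

The least singular value of an $r\times s$ matrix of independent signs is at least $\sqrt r-C(\sqrt s+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Take $t=2\le\sqrt s$. For small $c_0$, with probability at least $7/8$, all unit vectors $g$ satisfy $\|W_i^\top g\|_2\ge\sqrt r/2$.

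**Summing over prompts.** Let $G$ be the set of prompts for which all three events hold. Then $\mathbb E|G|\ge5m/8$. For $i\in G$ and every $\mu$, (7) gives $r/(16F_\mu)\le8\mu(i)+1/d$. Summing yields $Q\ge r|G|/144$. Hence $\mathbb EQ=\Omega(d^2/s)=\Omega(d^2/\sqrt b)$. ∎

### E.2 Upper bound in Theorem 7

Fix $1\le k\le d$. Build the lists of Appendix C with $N=N_k$ and $\alpha=\alpha_d(N_k)$, and apply Lemma 11 with this $k$. Send prompt $x$ its $n_x\le k$ selected indices. By (6), this takes at most $10k^2\log(2ed/k)$ bits.

A prompt with $n_x>0$ mixes $\pi_{\rm cg}$ equally with the uniform distribution on the endpoints of its selected pairs. Other prompts use $\pi_{\rm cg}$. Take $\mu(x)\propto n_x$. Since $\sum_xn_x\le2d$,

$$
V_\mu\succeq\frac A{16d}+\frac k{4d}\sum_{x:\,n_x=k}\Sigma_x^{\rm cg},
$$

where $\Sigma_x^{\rm cg}$ is the covariance of $\pi_{\rm cg}$ at $x$.

If $n_x<k$, then (5) holds at $x$, and its leverages are at most $64d/\alpha^2\le256ed^2/k$. If $n_x=k$, then (1) gives $zz^\top\preceq4d\Sigma_x^{\rm cg}$ for $z\in D_x$, and its leverages are at most $16d^2/k$.

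Put $\ell=\log(2d^2/b)$ and $k=\lfloor c_1\sqrt{b/\ell}\rfloor$. If $k=0$, use (1). Otherwise $\log(2ed/k)\le\ell\log(8e/c_1)$, so each message fits in $b$ bits when $c_1$ is small. The value is then $O(d^2\sqrt{\ell/b})$. ∎

## F Joint allocation

*Proof of Proposition 8.* By compactness, some $(\mu,\pi)$ maximizes $\det V_\mu$. Uniform samplers show that the maximizing matrix $V$ is positive definite. For $q\in\Delta(\mathcal A)$, let $\Sigma_x(q)$ be the covariance of $q$ at prompt $x$, and put $g_x(q)=\operatorname{tr}(V^{-1}\Sigma_x(q))$.

Mix the joint law of prompt and response with weight $t$ on $\delta_x\otimes q$. By the law of total covariance, the new design matrix dominates $(1-t)V+t\Sigma_x(q)$. Differentiating the log-determinant of this lower bound at $t=0$ gives $g_x(q)\le d$ for all $x$ and $q$.

Since $\sum_x\mu(x)g_x(\pi_x)=d$, the sampler $\pi_x$ maximizes $g_x$ whenever $\mu(x)>0$. At the other prompts, replace $\pi_x$ by a maximizer of $g_x$. This leaves $V$ unchanged.

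For every response $a$,

$$
\Sigma_x\big((1-t)\pi_x+t\delta_a\big)=(1-t)\Sigma_x(\pi_x)+t(1-t)\,y_{x,a}y_{x,a}^\top .
$$

Optimality at $t=0$ gives $y_{x,a}^\top V^{-1}y_{x,a}\le g_x(\pi_x)\le d$. Together with $Q\ge d$, this proves the claim. ∎

## G The Bradley–Terry lower bound

*Proof of Theorem 9.* Write $Q=Q(\phi,\pi)$. Let $\mu(x)$ be the expected fraction of rounds spent at $x$ under $\theta=0$. We first find $u$ such that

$$
\max_{z\in D}|u^\top z|=1,\qquad u^\top V_\mu u\le1/Q .
$$

If $V_\mu$ is singular, normalize a kernel vector. Otherwise, normalize $V_\mu^{-1}y$, where $y$ attains $F_\mu\ge Q$. Then $F_\mu u^\top V_\mu u=(u^\top y)^2\le1$, because $y$ lies in the convex hull of $D$. In both cases $\|u\|_2\le1/\gamma$.

Put $\varepsilon^2=\min\{Q/(8n),R^2\gamma^2/4\}$ and $\theta_1=2\varepsilon u$, so that $\|\theta_1\|_2\le R$. For a score difference $t$,

$$
\mathrm{KL}\big(\mathrm{Bern}(1/2)\,\|\,\mathrm{Bern}(\sigma(t))\big)=\ln\cosh(t/2)\le t^2/8 .
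$$

Given the history and the current prompt $x$, the sampled feature difference has second moment $2\Sigma_x$. The prompt rule is the same under both parameters. The chain rule therefore gives

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta_1})\le\frac n4\theta_1^\top V_\mu\theta_1\le\frac{n\varepsilon^2}Q\le\frac18 .
$$

By Pinsker's inequality, the two laws are within $1/4$ in total variation.

Choose $z\in D$ with $u^\top z=1$, and test whether $z^\top\hat\theta\ge\varepsilon$. The two error probabilities sum to at least $3/4$, and each error costs squared loss at least $\varepsilon^2$. One of the two risks is thus at least $3\varepsilon^2/8$, which is the stated bound. ∎
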